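# A short proof of linear convergence for forward-backward-forward type methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inclusion $0\in(A+B)x$ in a real Hilbert space, where $A$ is monotone and Lipschitz continuous, $B$ is maximal monotone, and $A+B$ is strongly monotone. Thong recently proved R-linear convergence of Tseng's method with adaptive step sizes, and of its inertial and relaxed inertial versions, for strongly monotone $B$. We prove the three theorems at once, using one inequality for the residual and an energy that is a sum of two squares. The proof applies whenever the inertia $\alpha\in[0,1)$, the relaxation $\theta>0$ and the step size parameter $\mu\in(0,1)$ satisfy $\theta(1+\mu^2)(1-\alpha+2\alpha^2)<2(1-\alpha)^2$. This region strictly contains Thong's. An example in the plane shows that convergence can fail whenever the opposite strict inequality holds.

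**Keywords:** forward-backward-forward method; inertia; relaxation; strong monotonicity; R-linear rate

**Mathematics Subject Classification:** 47H05, 47J25, 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $A:H\to H$ is monotone and Lipschitz continuous, and $B:H\to2^H$ is maximal monotone. We are concerned with the problem

$$\text{find } p\in H \text{ such that } 0\in(A+B)p. \tag{1.1}$$

Composite convex minimization, variational inequalities and many models of signal recovery take this form; see [1, 2].

The forward-backward method of Lions and Mercier [3] and Passty [4] iterates the map $(I+\lambda B)^{-1}(I-\lambda A)$. It may diverge if the operators are merely monotone. Tseng [5] repaired this with a second evaluation of $A$:

$$v_n=(I+\lambda_nB)^{-1}(I-\lambda_nA)u_n,\qquad u_{n+1}=v_n-\lambda_n(Av_n-Au_n).$$

Boţ, Sedlmayer and Vuong [6] studied this scheme with an inertial parameter $\alpha$, in the sense of Alvarez and Attouch [7], a relaxation parameter $\theta$, and adaptive step sizes governed by $\mu\in(0,1)$. They obtained weak convergence to a solution, when one exists, provided that

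$$\theta\,\frac{1-\alpha+2\alpha^2}{(1-\alpha)^2}<\frac{2}{1+\mu}.$$

The same dependence on $\alpha$ appears earlier in the work of Attouch and Cabot [8]. Under strong monotonicity, linear rates are known for a stochastic version [9] and for Tseng's method with a constant step size [10].

Thong [11, Theorems 3.3–3.5] assumed that $B$ is strongly monotone and used the step size rule of Liu and Yang [12]. He proved R-linear convergence for Tseng's method ($\alpha=0$, $\theta=1$), the inertial method ($\theta=1$) and the relaxed inertial method ($0<\theta<1$). For the last two he required

$$0\le\alpha\le\min\left\{1+\frac{1-\sqrt{1+4\xi}}{2\xi},\ \frac{\sqrt{(1+\gamma\xi)^2+4\gamma\xi}-(1+\gamma\xi)}{2},\ (1-\gamma)\Big(1-\frac{(1-\mu^2)\mu}{2}\Big)\right\}, \tag{1.2}$$

where $\gamma\in(0,1)$ and $\xi=(1-\mu)^2/(2\theta)$.

The shortest earlier argument we know for a linear rate of this kind is that of Maulén, Fierro and Peypouquet [13, Lemma 7, Proposition 8 and Theorem 9], for inertial iterations of quasi-contractions. Both [11] and [13] work with a function of the form

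$$\|u_n-p\|^2-\alpha\|u_{n-1}-p\|^2+C\|u_n-u_{n-1}\|^2. \tag{1.3}$$

They establish a contraction estimate for the basic step and carry its factor through the inertial step, which produces a condition linking that factor to $\alpha$. The negative term in (1.3) then calls for a further argument: a positivity estimate in [11], and a second recursion in [13].

The purpose of this paper is to give a proof that needs none of these steps. We pass to the variable $u_n+\frac{\alpha}{1-\alpha}(u_n-u_{n-1})$, which Ghadimi, Feyzmahdavian and Johansson [14] used for the heavy-ball method. The energy is then a sum of two squares. At each late iteration it loses two squares that together dominate it, and the linear rate follows. The argument needs strong monotonicity only of $A+B$, and it replaces (1.2) by the weaker condition

$$\theta\,\frac{1-\alpha+2\alpha^2}{(1-\alpha)^2}<\frac{2}{1+\mu^2}. \tag{1.4}$$

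Section 2 fixes the terminology. Section 3 contains the proof, the deduction of Thong's theorems, and an example showing that the right-hand side of (1.4) cannot be increased. Section 4 concludes.

## 2. Preliminaries

An operator $T:H\to2^H$ is *monotone* if $\langle x'-y',x-y\rangle\ge0$ whenever $x'\in Tx$ and $y'\in Ty$. It is *$\delta$-strongly monotone*, with $\delta>0$, if this inner product is always at least $\delta\|x-y\|^2$. A monotone operator is *maximal* if its graph lies in no larger monotone graph. By Minty's theorem [1], if $B$ is maximal monotone and $\lambda>0$, then $(I+\lambda B)^{-1}$ is single-valued and defined on all of $H$.

**Definition 2.1.** A sequence $\{u_n\}$ converges *R-linearly* to $p$ if there are $C>0$ and $q\in(0,1)$ such that $\|u_n-p\|\le Cq^n$ for all $n$.

It suffices to check this bound for large $n$, since $C$ can be increased. Besides the convexity of $\|\cdot\|^2$, we use the elementary inequalities

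$$2|\langle x,y\rangle|\le\|x\|^2+\|y\|^2,\qquad \|x+y\|^2\le2\|x\|^2+2\|y\|^2. \tag{2.1}$$

## 3. Main results

We work under the following conditions.

**Condition 3.1.** Problem (1.1) has a solution $p$.

**Condition 3.2.** $A:H\to H$ is monotone and $L$-Lipschitz continuous, and $B:H\to2^H$ is maximal monotone.

**Condition 3.3.** $A+B$ is $\delta$-strongly monotone.

Condition 3.3 makes $p$ unique. It holds in particular when $B$ is $\delta$-strongly monotone, as assumed in [11].

### 3.1. Relaxed inertial Tseng's method

**Algorithm 3.1.**

**Initialization:** Choose $\lambda_1>0$, $\mu\in(0,1)$, $\alpha\in[0,1)$, $\theta>0$, points $u_0,u_1\in H$, and numbers $\tau_n\ge0$ with $\sum_n\tau_n<\infty$. For $n=1,2,\dots$, perform the following steps.

**Step 1.** Compute

$$w_n=u_n+\alpha(u_n-u_{n-1}),\qquad v_n=(I+\lambda_nB)^{-1}(I-\lambda_nA)w_n.$$

**Step 2.** Compute

$$r_n=w_n-v_n-\lambda_n(Aw_n-Av_n),\qquad u_{n+1}=w_n-\theta r_n,$$

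and set

$$\lambda_{n+1}=\min\left\{\frac{\mu\|w_n-v_n\|}{\|Aw_n-Av_n\|},\ \lambda_n+\tau_n\right\}, \tag{3.1}$$

where the fraction is read as $+\infty$ if $Aw_n=Av_n$.

**Remark 3.1.** Since $u_{n+1}=(1-\theta)w_n+\theta\big(v_n-\lambda_n(Av_n-Aw_n)\big)$, this scheme contains Algorithms 3.1–3.3 of [11]. Those algorithms stop if $v_n=w_n$, in which case $v_n=p$. We omit the test, because a run that stops is an initial segment of the sequence above.

The only estimate we need on the operators is the following. It sharpens an inequality of the type found in [6, Proposition 1(iii)]. Its proof begins with the standard argument for the convergence of the step sizes, a fact due to [12].

**Lemma 3.2.** *Assume Conditions 3.1–3.3, and let $1\le\kappa<2/(1+\mu^2)$. Then there is $\varepsilon>0$ such that, for all large $n$,*

$$2\langle r_n,w_n-p\rangle\ge\kappa\|r_n\|^2+\varepsilon\|w_n-p\|^2. \tag{3.2}$$

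*Proof.* By (3.1) and induction, $\lambda_n\ge\min\{\lambda_1,\mu/L\}$, and $\lambda_n+\sum_{k\ge n}\tau_k$ is nonincreasing. So $\lambda_n$ has a positive limit, and $\mu_n:=\mu\lambda_n/\lambda_{n+1}\to\mu$.

Write $r_n=s-a$, with $s=w_n-v_n$ and $a=\lambda_n(Aw_n-Av_n)$. We have $\langle a,s\rangle\ge0$ by monotonicity and $\|a\|\le\mu_n\|s\|$ by (3.1). Hence

$$2\langle r_n,s\rangle-\kappa\|r_n\|^2=(2-\kappa)\|s\|^2+2(\kappa-1)\langle a,s\rangle-\kappa\|a\|^2\ge\big(2-\kappa(1+\mu_n^2)\big)\|s\|^2.$$

The definition of $v_n$ gives $r_n\in\lambda_n(A+B)v_n$, so $\langle r_n,v_n-p\rangle\ge\lambda_n\delta\|v_n-p\|^2$. Adding twice this inequality to the previous one yields

$$2\langle r_n,w_n-p\rangle-\kappa\|r_n\|^2\ge\big(2-\kappa(1+\mu_n^2)\big)\|w_n-v_n\|^2+2\lambda_n\delta\|v_n-p\|^2.$$

Both coefficients on the right have positive limits, so they eventually exceed some $2\varepsilon>0$. Now (3.2) follows from (2.1). □

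**Theorem 3.3.** *Assume Conditions 3.1–3.3 and (1.4). Then the sequence $\{u_n\}$ generated by Algorithm 3.1 converges R-linearly to $p$.*

*Proof.* Put $t=\theta/(1-\alpha)$ and $c=\alpha^2/(1-\alpha)$. Condition (1.4) says that $t(1+2c)<2/(1+\mu^2)$. Since also $1<2/(1+\mu^2)$, we can choose $b>c$ so that $\kappa:=t(1+c+b)$ lies in the range of Lemma 3.2. Define

$$d_n=u_n-u_{n-1},\qquad y_n=u_n+\frac{\alpha}{1-\alpha}d_n=w_n+cd_n,\qquad E_n=\|y_n-p\|^2+\frac{b}{1-\alpha}\|d_n\|^2.$$

The update $u_{n+1}=w_n-\theta r_n$ becomes

$$d_{n+1}=\alpha d_n-(1-\alpha)tr_n,\qquad y_{n+1}=u_n+\frac{d_{n+1}}{1-\alpha}=y_n-tr_n.$$

By convexity of $\|\cdot\|^2$ and by (2.1), respectively,

$$\begin{aligned}
\|d_{n+1}\|^2&\le\alpha\|d_n\|^2+(1-\alpha)t^2\|r_n\|^2,\\
\|y_{n+1}-p\|^2&=\|y_n-p\|^2-2t\langle r_n,w_n-p\rangle-2c\langle tr_n,d_n\rangle+t^2\|r_n\|^2\\
&\le\|y_n-p\|^2-2t\langle r_n,w_n-p\rangle+c\|d_n\|^2+(1+c)t^2\|r_n\|^2.
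\end{aligned}$$

Multiply the first estimate by $b/(1-\alpha)$, add the second, and apply (3.2). For large $n$ this gives

$$\begin{aligned}
E_n-E_{n+1}&\ge(b-c)\|d_n\|^2+t\big(2\langle r_n,w_n-p\rangle-\kappa\|r_n\|^2\big)\\
&\ge(b-c)\|d_n\|^2+t\varepsilon\|w_n-p\|^2.
\end{aligned}\tag{3.3}$$

Since $y_n-p=(w_n-p)+cd_n$, the energy $E_n$ is at most a constant multiple of $\|d_n\|^2+\|w_n-p\|^2$. Thus (3.3) gives $E_{n+1}\le(1-\eta)E_n$ for some $\eta\in(0,1)$ and all large $n$. Finally, because $b>0$,

$$\|u_n-p\|\le\|y_n-p\|+\frac{\alpha}{1-\alpha}\|d_n\|=O\big(\sqrt{E_n}\big)=O\big((1-\eta)^{n/2}\big).\qquad\square$$

**Remark 3.4.** When expanded, $(1-\alpha)E_n$ has the form (1.3) with $C=b+\alpha/(1-\alpha)$, so the energy belongs to the familiar family. The saving comes from computing in the variables $(y_n,d_n)$, where positivity is evident, and from keeping both squares in (3.3), so that no contraction factor has to be tracked.

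### 3.2. Thong's three theorems

It remains to compare the parameter ranges. Only the first bound in (1.2) is needed.

**Corollary 3.5.** *Assume Conditions 3.1–3.3. Let $0<\theta\le1$, $\xi=(1-\mu)^2/(2\theta)$ and*

$$0\le\alpha\le1+\frac{1-\sqrt{1+4\xi}}{2\xi}. \tag{3.4}$$

*Then the sequence $\{u_n\}$ generated by Algorithm 3.1 converges R-linearly to $p$.*

*Proof.* The upper bound in (3.4) is the smaller root of $\xi(1-x)^2=x$, and it lies in $(0,1)$. Hence $\alpha\le\xi(1-\alpha)^2$, and

$$\theta\,\frac{1-\alpha+2\alpha^2}{(1-\alpha)^2}=\theta+\frac{\theta\alpha(1+\alpha)}{(1-\alpha)^2}\le1+2\theta\xi=1+(1-\mu)^2<1+\frac{(1-\mu)(1+\mu)}{1+\mu^2}=\frac{2}{1+\mu^2}.$$

So (1.4) holds and Theorem 3.3 applies. □

The case $\alpha=0$, $\theta=1$ gives [11, Theorem 3.3], without its hypothesis $\lambda_1>\mu/L$. The cases $\theta=1$ and $\theta<1$ give [11, Theorems 3.4 and 3.5]. The range (1.4) is strictly larger than (3.4). For example, if $\theta=1$ and $\mu=1/2$, then (3.4) requires $\alpha\le5-2\sqrt6\approx0.101$, whereas (1.4) admits $\alpha=1/4$.

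### 3.3. Sharpness of the parameter condition

The next result is not used above. It shows that, apart from the case of equality in (1.4), the short proof covers every choice of $(\alpha,\theta,\mu)$ for which convergence can be guaranteed. Planar rotations are a customary test for such questions; Shehu [15] recently used them for the forward-reflected-backward method.

**Proposition 3.6.** *Let $\mu\in(0,1)$, $\alpha\in[0,1)$ and $\theta>0$ satisfy $\theta(1+\mu^2)(1-\alpha+2\alpha^2)>2(1-\alpha)^2$. Then there are linear operators $A,B$ on $\mathbb R^2$ satisfying Conditions 3.1–3.3, with $B$ strongly monotone, and initial data for which Algorithm 3.1 does not converge.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $t,c$ be as in the proof of Theorem 3.3. For $|z|=1$, $z\ne1$, put

$$g=t\left(\frac1{1-z}+\frac{\alpha^2}{z-\alpha}\right)=\frac{\theta\big((1+\alpha)z-\alpha\big)}{(1-z)(z-\alpha)}.$$

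Since $\operatorname{Re}\frac1{1-z}=\frac12$, we have $\operatorname{Re}g\to t(1+2c)/2$ as $z\to1$. By hypothesis this limit exceeds $\frac1{1+\mu^2}=\operatorname{Re}\frac1{1-i\mu}$. We can therefore fix $z$ and a number $\beta$ with $\operatorname{Re}\beta>0$ such that

$$g=\frac1{1-i\mu}+\frac1{\beta+i\mu}.$$

Let $Ax=i\mu x$ and $Bx=\beta x$. Conditions 3.1–3.3 hold with $p=0$ and $\delta=\operatorname{Re}\beta$. Take $\lambda_1=1$ and $\tau_n=0$. Then $\lambda_n=1$ for all $n$, and

$$v_n=\frac{1-i\mu}{1+\beta}\,w_n,\qquad r_n=(1-i\mu)(w_n-v_n)=\frac{w_n}{g}.$$

If $u_{n-1}=z^{n-1}$ and $u_n=z^n$, then $w_n=z^{n-1}((1+\alpha)z-\alpha)$ and $\theta r_n=z^{n-1}(1-z)(z-\alpha)$, so $u_{n+1}=z^{n+1}$. Starting from $u_0=1$ and $u_1=z$, we obtain $u_n=z^n$, which does not converge. Since $r_n\ne0$, the stopping test of Remark 3.1 is never met. □

## 4. Conclusions

Under Conditions 3.1–3.3, the R-linear convergence of Tseng's method and of its inertial and relaxed inertial versions follows from the residual inequality (3.2) and the energy estimate (3.3). The proof covers the whole region (1.4), and convergence can fail under the opposite strict inequality. We have not treated the case of equality, nor tried to optimize the convergence factor.
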